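# Michael Type Theorem and a Topological Characterization for Convex Set Functions

Claude

*Autonomous unpublished manuscript*

Let $(X,\Gamma,\mu)$ be a separable atomless probability space, with $\Gamma$ metrized by $\mu(\Omega\triangle\Lambda)$, and call a subfamily of $\Gamma$ convex if its $w^*$-closure in $L^\infty$ is convex. It is shown that every closed convex subfamily with at least two members is homeomorphic to Hilbert space. A proper lower semicontinuous set function which is bounded below is convex if and only if all its linear perturbations have connected sublevel families at all levels above the infimum. Finally, Michael's selection theorem holds for closed convex subfamilies over a separable metrizable space $T$ if and only if $T$ is a $C$-space.

## 1. INTRODUCTION

In what follows $(X,\Gamma,\mu)$ is an atomless probability space with $L_1(X,\Gamma,\mu)$ separable. Sets which agree almost everywhere are identified, and $\Gamma$ carries the complete metric $d(\Omega,\Lambda)=\mu(\Omega\triangle\Lambda)$. Consider the problem

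(P) Minimize: $F(\Omega)$

Subject to: $\Omega\in\mathscr S$ and $G_j(\Omega)\leqslant0$, $j=1,\dots,m$.

Morris [19] defined convexity for such problems by using, in place of a convex combination of two sets, a sequence of sets which converges to it in the weak\* topology. Chou, Hsia, and Lee [7] studied the resulting epigraphs, and Lai and Lin [15] treated the subdifferential sum formula and multiplier rules. Their method is to pass from a convex family $\mathscr S$ to its $w^*$-closure $\bar{\mathscr S}$, which is convex in the usual sense.

We ask how much of the topology of a convex set belongs to $\mathscr S$ itself. Can one feasible set be deformed into another through feasible sets? If the constraints depend on a parameter, can a feasible set be chosen continuously? The definition suggests no answer, since a sequence representing a proper convex combination of two different sets has no $d$-convergent subsequence.

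We prove three results. Convexity is understood as in Definition 1 below, which includes the convex families and functions of [15].

(a) A closed convex family with at least two members is homeomorphic to $\ell_2$. It lies in $\bar{\mathscr S}$ as the pseudo-interior lies in the Hilbert cube (Theorem 4).

(b) Let $F$ be proper, lower semicontinuous, and bounded below. Then $F$ is convex exactly when the sublevel families of its linear perturbations, at levels above the infimum, are all connected. In that case each of them is a point or a copy of $\ell_2$ (Theorem 7).

(c) Let $T$ be separable and metrizable. Every lower semicontinuous map from $T$ to the nonempty closed convex families has a continuous selection if and only if $T$ is a $C$-space. The same spaces are characterized by continuous solvability of one convex inequality, upper semicontinuous in the parameter, under Slater's condition (Theorem 10).

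For $\mathscr S=\Gamma$, the homeomorphism with $\ell_2$ is due to Bessaga and Pełczyński [5]. Fryszkowski [10] and Bressan and Colombo [6] developed selection and retraction theorems for decomposable subsets of $L_1$. However, the only nonempty closed decomposable subfamilies of $\Gamma$ are the order intervals. In other settings, results related to (a) are the description of the extreme boundary of the Poulsen simplex [17] and Jekel's theorem that the unitary group of a separable $\mathrm{II}_1$ factor is contractible in the strong operator topology [12].

The condition in (b) is a version of Banchoff's two-piece property [3]. In Euclidean space that property does not imply convexity, as a sphere shows.

Uspenskij [21] and Gutev and Valov [11] characterized $C$-spaces by other selection properties, and we use [11] for the sufficiency in (c). For the necessity we build convex families out of decision trees and use a form of the influence inequality of O'Donnell, Saks, Schramm, and Servedio [20]. By contrast, the selection theorems for convex values in a Banach space [18] and for decomposable values [6] hold over every separable metrizable space.

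## 2. DEFINITIONS AND BASIC PROPERTIES OF CONVEX FAMILIES

We identify $\Omega$ with $\chi_\Omega$ and write $\langle f,g\rangle=\int fg\,d\mu$. A bar denotes $w^*$-closure in $L^\infty$. Thus $\bar\Gamma=\{f\in L^\infty\mid 0\leqslant f\leqslant1\}$ (cf. [7, Corollary 3.6]). Fix a dense sequence $\{E_j\}_{j\geqslant1}$ in $\Gamma$ and put

$$(f,h)_*=\sum_{j}2^{-j}\langle f,\chi_{E_j}\rangle\langle h,\chi_{E_j}\rangle,\qquad |f|_*=(f,f)_*^{1/2}.$$

Then $|f|_*\leqslant\|f\|_1$, and $|\cdot|_*$ induces the $w^*$-topology on $\bar\Gamma$. We may therefore regard $\bar\Gamma$ as a compact convex subset of $\ell_2$. For fixed $h$, the functional $(\cdot,h)_*$ has the form $\langle\cdot,g\rangle$ with $g\in L_1$.

For $f,h\in\bar\Gamma$ define

$$\delta(f,h)=\int(f+h-2fh)\,d\mu,\qquad v(f)=\delta(f,f)=2\int f(1-f)\,d\mu .$$

The function $\delta$ is affine and $w^*$-continuous in each variable separately, and

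$$\delta(\chi_\Lambda,\chi_\Omega)=d(\Lambda,\Omega)=\langle\chi_\Lambda-\chi_\Omega,\,1-2\chi_\Omega\rangle. \tag{1}$$

Hence the $w^*$-topology and the $d$-topology agree on $\Gamma$. Closedness of families and semicontinuity of set functions refer to this topology. In particular, $\bar{\mathscr S}\cap\Gamma=\mathscr S$ for a closed family $\mathscr S$.

The function $v$ is nonnegative, concave, and $w^*$-upper semicontinuous, and it vanishes exactly on $\Gamma$. Thus the sets $Z_\varepsilon=\{f\in\bar\Gamma\mid v(f)\geqslant\varepsilon\}$ are compact, and

$$\bar\Gamma\setminus\Gamma=\bigcup_{n\geqslant1}Z_{1/n}. \tag{2}$$

DEFINITION 1. A *mixing sequence* for $(\Omega,\Lambda,\lambda)\in\Gamma\times\Gamma\times[0,1]$ is a sequence $\{V_n\}$ in $\Gamma$ with

$$\chi_{V_n}\xrightarrow{w^*}\lambda\chi_\Omega+(1-\lambda)\chi_\Lambda .$$

A family $\mathscr S$ is *convex* if it contains a mixing sequence for every triple in $\mathscr S\times\mathscr S\times[0,1]$. Equivalently, $\bar{\mathscr S}$ is convex.

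A function $F:\Gamma\to\mathbb R\cup\{\infty\}$ is *proper* if $\operatorname{Dom}F=\{F<\infty\}$ is nonempty. It is *convex* if every triple with $\Omega,\Lambda\in\operatorname{Dom}F$ has a mixing sequence such that

$$\limsup F(V_n)\leqslant\lambda F(\Omega)+(1-\lambda)F(\Lambda). \tag{3}$$

We do not require $F(\varnothing)=0$. The Morris sequences of [15] are mixing sequences, so whatever is convex in [15] is convex here. Conversely, if $\{V_n\}$ is a mixing sequence, then $V_n'=(V_n\cap(\Omega\cup\Lambda))\cup(\Omega\cap\Lambda)$ is a Morris sequence and $d(V_n,V_n')\to0$. Hence for uniformly continuous $F:\Gamma\to\mathbb R$ our definition agrees with [15, Definition 2].

For families, [15, Definition 1] asks more, namely that every Morris sequence have a subsequence in $\mathscr S$. The next proposition shows that our wider notion is the one which corresponds to convexity of functions.

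PROPOSITION 1. *A nonempty closed family $\mathscr S$ is convex if and only if $d(\cdot,\mathscr S)$ is a convex set function.*

*Proof.* Suppose that $d(\cdot,\mathscr S)$ is convex and $\Omega,\Lambda\in\mathscr S$. Then (3) gives a mixing sequence with $d(V_n,\mathscr S)\to0$. Any $W_n\in\mathscr S$ with $d(V_n,W_n)\to0$ form a mixing sequence in $\mathscr S$.

Conversely, let $\mathscr S$ be convex, $\Omega,\Lambda\in\Gamma$, and $\Omega',\Lambda'\in\mathscr S$. Take a mixing sequence $\{W_n\}\subset\mathscr S$ for $(\Omega',\Lambda',\lambda)$. Let $P_n$ agree with $W_n$ on $\Omega'\setminus\Lambda'$ and with $X\setminus W_n$ on $\Lambda'\setminus\Omega'$, and define it elsewhere so that $\chi_{P_n}\to\lambda$ in the $w^*$-topology. Put

$$V_n=(\Omega\cap P_n)\cup(\Lambda\setminus P_n),\qquad W_n'=(\Omega'\cap P_n)\cup(\Lambda'\setminus P_n).$$

Then $\{V_n\}$ is a mixing sequence for $(\Omega,\Lambda,\lambda)$, and $d(W_n,W_n')\to0$. Therefore

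$$\limsup d(V_n,\mathscr S)\leqslant\lim d(V_n,W_n')=\lambda d(\Omega,\Omega')+(1-\lambda)d(\Lambda,\Lambda').$$

Let $\Omega',\Lambda'$ run through minimizing sequences. A diagonal choice gives (3). Q.E.D.

LEMMA 2. *Let $F$ be proper, lower semicontinuous, and convex, and let $c>\inf F$. Then $\{F\leqslant c\}$ is a nonempty closed convex family, and $\{F<c\}$ is dense in it.*

*Proof.* By (3), the family $\{F<c\}$ is convex. Its closure in $\Gamma$ has the same $w^*$-closure, so it is convex too, and it lies in the closed family $\{F\leqslant c\}$.

Let $F(\Omega)\leqslant c$, $F(\Lambda)<c$, and $\lambda<1$. A sequence as in (3) eventually lies in $\{F<c\}$, and $d(V_n,\Omega)\to(1-\lambda)d(\Lambda,\Omega)$ by (1). Letting $\lambda\to1$ proves the density. Q.E.D.

## 3. THE TOPOLOGICAL TYPE OF A CONVEX FAMILY

Let $Q=[-1,1]^{\mathbb N}$ be the Hilbert cube and $Q^\circ=(-1,1)^{\mathbb N}$ its pseudo-interior. Anderson [2] proved that $Q^\circ$ is homeomorphic to $\ell_2$. Keller [13] proved that every infinite-dimensional compact convex subset of $\ell_2$ is homeomorphic to $Q$.

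A closed subset $Z$ of a compact metric space $K$ is a *$Z$-set* if the identity of $K$ is a uniform limit of continuous maps $K\to K\setminus Z$. We use the following result [14, Section 1].

KROONENBERG'S CRITERION. *Let $K$ be homeomorphic to $Q$ and let $M\subset K$ be $\sigma$-compact. Assume that*

(i) *the identity of $K$ is a uniform limit of continuous maps $K\to K\setminus M$;*

(ii) *$M$ contains copies $M_1\subset M_2\subset\cdots$ of $Q$, each a $Z$-set in the next, and there are continuous maps $K\to M_i$ converging uniformly to the identity.*

*Then some homeomorphism of $K$ onto $Q$ carries $K\setminus M$ onto $Q^\circ$.*

The main step is the next lemma. Since $\delta$ is separately affine and continuous, the classical mesh estimate for barycentric subdivision survives when each barycenter is replaced by a $w^*$-close member of $\mathscr S$.

LEMMA 3. *Let $\mathscr S$ be a nonempty convex family. Then $Z_\varepsilon\cap\bar{\mathscr S}$ is a $Z$-set in $\bar{\mathscr S}$ for every $\varepsilon>0$.*

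*Proof.* Let $\eta>0$. Choose $\Omega_0,\dots,\Omega_k\in\mathscr S$, with $k\geqslant1$ and repetitions allowed, such that the open $|\cdot|_*$-balls of radius $\eta/2$ about them cover $\bar{\mathscr S}$. A subordinate partition of unity defines a continuous map $p$ from $\bar{\mathscr S}$ to the standard $k$-simplex $\Delta$. Let $\varphi_0:\Delta\to\bar{\mathscr S}$ be the affine map which sends the $i$th vertex to $\chi_{\Omega_i}$. Then

$$|\varphi_0(p(f))-f|_*<\eta/2\qquad\text{for all }f\in\bar{\mathscr S}.$$

Put $\theta=k/(k+1)$, and let $\mathscr T_m$ be the $m$th barycentric subdivision of $\Delta$. We construct maps $\varphi_m:\Delta\to\bar{\mathscr S}$ which are affine on each simplex of $\mathscr T_m$, send its vertices into $\mathscr S$, and satisfy

$$\delta(\varphi_m(a),\varphi_m(b))<2\theta^m\quad\text{for adjacent vertices }a,b\text{ of }\mathscr T_m, \tag{4}$$

$$\sup_\Delta|\varphi_{m+1}-\varphi_m|_*<2^{-m-2}\eta. \tag{5}$$

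The map $\varphi_0$ satisfies (4), since $d\leqslant1$.

Suppose that $\varphi_m$ is given. For each simplex $\sigma$ of $\mathscr T_m$, let $f_\sigma$ be the value of $\varphi_m$ at its barycenter. Let $\sigma$ have $r$ vertices and let $\tau$ be a nonempty proper face of $\sigma$. Then $\delta(f_\sigma,f_\tau)$ is the average of $\delta(\varphi_m(a),\varphi_m(b))$ over the vertices $a$ of $\sigma$ and $b$ of $\tau$. A fraction $1/r$ of these pairs have $a=b$, and they contribute zero because $\varphi_m(a)\in\Gamma$. Since $2\leqslant r\leqslant k+1$,

$$\delta(f_\sigma,f_\tau)<(1-1/r)\,2\theta^m\leqslant2\theta^{m+1}. \tag{6}$$

Now replace the finitely many $f_\sigma$, one at a time, by members of $\mathscr S$. Since $\mathscr S$ is dense in $\bar{\mathscr S}$ and $\delta$ is separately continuous, each replacement can be made within $|\cdot|_*$-distance less than $2^{-m-2}\eta$ and so that all the strict inequalities $\delta(f_\sigma,f_\tau)<2\theta^{m+1}$ persist.

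Take the new points as the values of $\varphi_{m+1}$ at the barycenters, and extend affinely over the simplices of $\mathscr T_{m+1}$. Adjacent vertices of $\mathscr T_{m+1}$ are the barycenters of a simplex and of one of its proper faces, so (4) holds for $m+1$. Both $\varphi_m$ and $\varphi_{m+1}$ are affine on the simplices of $\mathscr T_{m+1}$, so (5) holds.

If $z=\sum_a\lambda_aa$ lies in a simplex of $\mathscr T_m$, then

$$v(\varphi_m(z))=\sum_{a,b}\lambda_a\lambda_b\,\delta(\varphi_m(a),\varphi_m(b))<2\theta^m .$$

For large $m$ the map $\varphi_m\circ p$ therefore misses $Z_\varepsilon$. By (5) it is within $\eta$ of the identity. Q.E.D.

THEOREM 4. *Let $\mathscr S\subset\Gamma$ be a closed convex family with at least two members. Then there is a homeomorphism of $\bar{\mathscr S}$ onto $Q$ which carries $\mathscr S$ onto $Q^\circ$. In particular, $(\mathscr S,d)$ is homeomorphic to $\ell_2$.*

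*Proof.* Put $K=\bar{\mathscr S}$ and $M=K\setminus\mathscr S$. By (2), $M$ is the union of the compact sets $K\cap Z_{1/n}$. Let $f_0$ be the midpoint of two different members of $\mathscr S$, so that $v(f_0)>0$.

If $K$ were finite-dimensional, its $w^*$-topology would agree with its $L_1$-topology. Then $f_0$ would be an $L_1$-limit of characteristic functions, which is impossible. Hence $K$ is homeomorphic to $Q$ by Keller's theorem.

In the complete metric space of continuous maps $K\to K$, the maps which miss $Z_{1/n}$ form an open set. This set is dense, as we see by composing with the maps provided by Lemma 3. By Baire's theorem the maps into $\mathscr S$ are dense. This gives condition (i) of the criterion.

For $0<t<1$ put $K_t=(1-t)f_0+tK$. These sets are copies of $Q$ and increase with $t$. By concavity, $v\geqslant(1-t)v(f_0)$ on $K_t$. Thus $K_t\subset M$, and $K_t$ is a $Z$-set in $K$ by Lemma 3.

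For $t<t'<1$, a homothety with center $f_0$ carries the pair $(K_{t'},K_t)$ onto $(K,K_{t/t'})$. Hence $K_t$ is a $Z$-set in $K_{t'}$. The homotheties $K\to K_t$ tend uniformly to the identity as $t\to1$. Therefore condition (ii) holds with $M_i=K_{i/(i+1)}$. Q.E.D.

Since $\ell_2$ is an absolute retract and Schauder's theorem holds in it, we obtain

COROLLARY 5. *A nonempty closed convex family is contractible and is a retract of $\Gamma$. Each of its continuous self-maps with relatively compact range has a fixed point.*

Call finitely many functions on $\mathscr S$ *jointly convex* if, for each triple, one mixing sequence in $\mathscr S$ satisfies (3) for all of them. Convex functions on $\mathscr S$ have this property if all but one of them extend $w^*$-continuously to $\bar{\mathscr S}$.

COROLLARY 6. *In problem* (P), *let $\mathscr S$ be closed and let $F,G_1,\dots,G_m:\mathscr S\to\mathbb R$ be lower semicontinuous and jointly convex. Assume that some $\Lambda\in\mathscr S$ satisfies $G_j(\Lambda)<0$ for all $j$, and that the optimal value $\rho$ is finite. Then for each $\varepsilon>0$ the family of feasible sets with $F\leqslant\rho+\varepsilon$ is a singleton or is homeomorphic to $\ell_2$.*

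*Proof.* Let $H=\max(F-\rho-\varepsilon,G_1,\dots,G_m)$ on $\mathscr S$ and $H=\infty$ elsewhere. Then $H$ is lower semicontinuous and convex. Take a feasible $\Omega$ with $F(\Omega)<\rho+\varepsilon$. A common mixing sequence for $(\Omega,\Lambda,\lambda)$, with $\lambda<1$ close to $1$, shows that $\inf H<0$. Apply Lemma 2 and Theorem 4 to $\{H\leqslant0\}$. Q.E.D.

*Remark.* One cannot take $\varepsilon=0$. Let $\mathscr A$ be any nonempty closed family, and let $F(\Omega)$ be the $|\cdot|_*$-distance from $\chi_\Omega$ to the $w^*$-closed convex hull of $\mathscr A$. Then $F$ is Lipschitz and convex. If $F(\Omega)=0$, the continuous affine function $\delta(\cdot,\chi_\Omega)$ has infimum zero on that hull, hence on $\mathscr A$, and so $\Omega\in\mathscr A$. Thus every nonempty closed family is the exact solution set of a convex problem.

## 4. A TOPOLOGICAL CONDITION FOR CONVEXITY OF SET FUNCTIONS

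For $g\in L_1$ write $F_g(\Omega)=F(\Omega)-\langle\chi_\Omega,g\rangle$.

DEFINITION 2 (cf. [15, Definition 6]). An element $g\in L_1$ is a *subgradient* of $F$ at $\Omega\in\operatorname{Dom}F$ if

$$F(\Lambda)\geqslant F(\Omega)+\langle\chi_\Lambda-\chi_\Omega,g\rangle$$

for all $\Lambda\in\Gamma$. It is a *local subgradient* if this holds for all $\Lambda$ in some neighborhood of $\Omega$.

THEOREM 7. *Let $F:\Gamma\to\mathbb R\cup\{\infty\}$ be proper, lower semicontinuous, and bounded below. The following are equivalent.*

(i) *$F$ is convex.*

(ii) *For all $g\in L_1$ and $c>\inf F_g$, the family $\{F_g\leqslant c\}$ is a singleton or is homeomorphic to $\ell_2$.*

(iii) *For all $g\in L_1$ and $c>\inf F_g$, the family $\{F_g\leqslant c\}$ is connected.*

(iv) *At each $\Omega\in\operatorname{Dom}F$, every local subgradient of $F$ is a subgradient.*

*Proof.* If $F$ is convex, so is $F_g$. Hence (i) implies (ii) by Lemma 2 and Theorem 4. Clearly (ii) implies (iii).

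Assume (iii), and suppose that (iv) fails for $g$ at $\Omega$. Put $a=F_g(\Omega)$. There are $r>0$ and $\Lambda\in\Gamma$ such that $F_g\geqslant a$ on the closed ball of radius $r$ about $\Omega$, while $F_g(\Lambda)<a$. In particular $d(\Lambda,\Omega)>r$. Choose $0<\varepsilon<a-F_g(\Lambda)$ and put

$$H=F_g+\varepsilon\,d(\cdot,\Omega).$$

By (1), $H$ differs by a constant from some $F_{g'}$. The level $a+\varepsilon r/2$ exceeds $\inf H$. The family $\{H\leqslant a+\varepsilon r/2\}$ contains $\Omega$ and $\Lambda$, but it contains no set at distance exactly $r$ from $\Omega$. It is therefore disconnected, contrary to (iii).

Assume (iv). Let $\Omega,\Lambda\in\operatorname{Dom}F$, $\lambda\in[0,1]$, and $f=\lambda\chi_\Omega+(1-\lambda)\chi_\Lambda$. The function $H_n(W)=F(W)+n|\chi_W-f|_*^2$ is proper, lower semicontinuous, and bounded below on the complete space $\Gamma$. By Ekeland's principle [9] there is $V_n\in\operatorname{Dom}F$ with

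$$H_n(W)+\tfrac1n\,d(W,V_n)\geqslant H_n(V_n)\qquad\text{for all }W\in\Gamma.$$

Put $u_n=\chi_{V_n}-f$. Expanding the square and using $|\chi_W-\chi_{V_n}|_*\leqslant d(W,V_n)$, we find that

$$F(W)+2n(\chi_W-\chi_{V_n},u_n)_*+\tfrac2n\,d(W,V_n)\geqslant F(V_n) \tag{7}$$

whenever $d(W,V_n)\leqslant n^{-2}$.

By (1), the two terms added to $F(W)$ have sum $-\langle\chi_W-\chi_{V_n},g_n\rangle$ for some $g_n\in L_1$. So $g_n$ is a local subgradient at $V_n$, and (iv) shows that (7) holds for every $W$. Take $W=\Omega$ and $W=\Lambda$, and average with weights $\lambda$ and $1-\lambda$. This gives

$$F(V_n)+2n|u_n|_*^2\leqslant\lambda F(\Omega)+(1-\lambda)F(\Lambda)+\tfrac2n .$$

Since $F$ is bounded below, $|u_n|_*\to0$. Thus $\{V_n\}$ is a mixing sequence satisfying (3). Q.E.D.

Taking for $F$ the indicator of $\mathscr S$, which is $0$ on $\mathscr S$ and $\infty$ elsewhere, we obtain

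COROLLARY 8. *A nonempty closed family $\mathscr S$ is convex if and only if $\{\Omega\in\mathscr S\mid\langle\chi_\Omega,g\rangle\leqslant c\}$ is connected for all $g\in L_1$ and $c>\inf_{\Omega\in\mathscr S}\langle\chi_\Omega,g\rangle$.*

Condition (iv) can be checked without constructing any mixing sequence. We illustrate this with the *measurable matroids* of Bérczi, Imolay, and Schweitzer [4]. Such a matroid is a nonempty family of sets, called independent, which is closed under subsets and increasing countable unions, and in which all maximal independent subsets of any given set have equal measure. By exhaustion, every independent subset of a set lies in a maximal one. The maximal independent subsets of $X$ are the *bases*.

COROLLARY 9. *The bases of a measurable matroid on $(X,\Gamma,\mu)$ form a closed convex family. If there is more than one basis, this family is homeomorphic to $\ell_2$.*

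*Proof.* The bases are the independent sets of largest measure. If $B_n$ are bases and $\sum d(B_n,B)<\infty$, then $B=\bigcup_m\bigcap_{n\geqslant m}B_n$ is independent and has the same measure. So the family is closed.

Let $g$ be a local subgradient of its indicator at $B$; that is, $B$ is a local maximizer of $\int_Bg\,d\mu$ among bases. We follow the usual greedy argument and claim that $B\cap\{g>c\}$ is a maximal independent subset of $\{g>c\}$ for each real $c$.

If not, there is $Y\subset\{g>c\}\setminus B$, of arbitrarily small positive measure, such that $(B\cap\{g>c\})\cup Y$ is independent. Enlarge this set to a maximal independent subset $B'$ of $B\cup Y$. Then $\mu(B')=\mu(B)$, so $B'$ is a basis. Moreover $B'\setminus B=Y$, while $B\setminus B'$ lies in $\{g\leqslant c\}$ and has measure $\mu(Y)$. Hence $\int_{B'}g\,d\mu>\int_Bg\,d\mu$ and $d(B,B')=2\mu(Y)$, a contradiction.

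Every basis $\Lambda$ has $\mu(\Lambda)=\mu(B)$, so the claim gives

$$\langle\chi_\Lambda-\chi_B,g\rangle=\int_{-\infty}^{\infty}\big[\mu(\Lambda\cap\{g>c\})-\mu(B\cap\{g>c\})\big]\,dc\leqslant0 .$$

Thus (iv) holds, and Theorems 7 and 4 apply. Q.E.D.

## 5. MICHAEL TYPE THEOREM FOR CONVEX FAMILIES

A set-valued map $\Phi$ on $T$ is *lower semicontinuous* if $\{t\mid\Phi(t)\cap O\neq\varnothing\}$ is open for every open $O$. A *selection* of $\Phi$ is a map $s$ with $s(t)\in\Phi(t)$ for all $t$.

DEFINITION 3 (cf. [1]). A space $T$ is a *$C$-space* if, for every sequence $\mathscr U_1,\mathscr U_2,\dots$ of open covers, there are families $\mathscr V_j$ of pairwise disjoint open sets such that each member of $\mathscr V_j$ lies in a member of $\mathscr U_j$ and $\bigcup_j\mathscr V_j$ covers $T$.

A metrizable space which is a countable union of finite-dimensional subspaces is a $C$-space, and $Q$ is not [1]. We need the following special case of [11, Theorem 1.1].

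GUTEV–VALOV THEOREM. *Let $T$ be a paracompact $C$-space and $\varphi$ a lower semicontinuous map from $T$ to the nonempty compact convex subsets of a Banach space $Y$. Let $Y_1,Y_2,\dots$ be closed subsets of $Y$ such that $Y_n\cap\varphi(t)$ is a $Z$-set in $\varphi(t)$ for all $n$ and $t$. Then $\varphi$ has a continuous selection whose range misses $\bigcup_nY_n$.*

THEOREM 10. *For a separable metrizable space $T$ the following are equivalent.*

(i) *$T$ is a $C$-space.*

(ii) *Every lower semicontinuous map $\Phi$ from $T$ to the nonempty closed convex subfamilies of $\Gamma$ has a continuous selection.*

(iii) *Let $G:T\times\Gamma\to\mathbb R$ be upper semicontinuous in $t$, and convex and $1$-Lipschitz in $\Omega$. If $\inf_\Omega G(t,\Omega)<0$ for every $t$, then there is a continuous $s:T\to\Gamma$ with $G(t,s(t))\leqslant0$ for all $t$.*

Since the functions in (iii) are Lipschitz, their convexity is exactly that of [15, Definition 2].

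For the proof we need convex families each of whose members singles out a bounded number of indices from one of a given sequence of lists. All separable atomless probability algebras are isomorphic, and an isomorphism preserves $d$ and mixing sequences. So we may take $X=\{-1,1\}^{\mathbb N\times\mathbb N}$ with the uniform product measure, where $\mathbb N=\{1,2,\dots\}$.

Call $\{n\}\times\mathbb N$ the $n$th *row*. For an index $\alpha=(n,i)$, let $r_\alpha$ be the corresponding coordinate function and $\tau_\alpha$ the map which changes the sign of that coordinate. The *influence* of $\alpha$ on $\Omega$ is

$$I_\alpha(\Omega)=d(\Omega,\tau_\alpha\Omega).$$

It is a $2$-Lipschitz function of $\Omega$. Define $\Omega*_\alpha\Lambda=(\Omega\cap\{r_\alpha=1\})\cup(\Lambda\cap\{r_\alpha=-1\})$, so that

$$\chi_{\Omega*_\alpha\Lambda}=\tfrac12(\chi_\Omega+\chi_\Lambda)+\tfrac12r_\alpha(\chi_\Omega-\chi_\Lambda). \tag{8}$$

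Let $A\subset\mathbb N\times\mathbb N$ meet every row. Put $\mathscr D_0(A)=\{\varnothing,X\}$ and

$$\mathscr D_n(A)=\{\Omega*_\alpha\Lambda\mid\Omega,\Lambda\in\mathscr D_{n-1}(A),\ \alpha\in A\text{ in row }n\}.$$

These families increase with $n$, since $\Omega*_\alpha\Omega=\Omega$. Each member of $\mathscr D_n(A)$ depends on finitely many coordinates, all in $A$ and in the first $n$ rows. Let $\mathscr S(A)$ be the closure in $\Gamma$ of

$$\Big\{V\in\bigcup_n\mathscr D_n(A)\ \Big|\ \mu(V)=\tfrac12\Big\}.$$

Part (c) of the next lemma is a form of the inequality of [20]. We include a proof by induction (cf. [16]).

LEMMA 11. *The family $\mathscr S(A)$ is nonempty, closed, and convex. Every $W\in\mathscr S(A)$ satisfies*

(a) *$I_\alpha(W)=0$ for $\alpha\notin A$;*

(b) *$\sum_iI_{n,i}(W)\leqslant1$ for every $n$;*

(c) *$\sum_n\sup_iI_{n,i}(W)\geqslant1$.*

*Proof.* Choose $\alpha_n\in A$ in row $n$ for each $n$. Then $X*_{\alpha_1}\varnothing\in\mathscr S(A)$. If $\Omega,\Lambda\in\mathscr D_m(A)$ have measure $\frac12$, then for $n>m$ the set $\Omega*_{\alpha_n}\Lambda$ belongs to $\mathscr D_n(A)$ and has measure $\frac12$. Since $r_{\alpha_n}\to0$ in the $w^*$-topology, these sets converge to $\frac12(\chi_\Omega+\chi_\Lambda)$ by (8). Hence the $w^*$-closure of $\mathscr S(A)$ is closed under midpoints, and so it is convex.

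By continuity of the influences, it suffices to check (a) and (b) on each $\mathscr D_n(A)$. There (a) is clear. Let $V=\Omega*_\alpha\Lambda$ be as in the definition of $\mathscr D_n(A)$. For $\beta$ in a row before the $n$th, independence of the coordinates gives

$$I_\beta(V)=\tfrac12\big(I_\beta(\Omega)+I_\beta(\Lambda)\big).$$

In the remaining rows only $I_\alpha(V)$ can be nonzero, and it is at most $1$. So (b) follows by induction.

To prove (c), fix $W\in\mathscr S(A)$ and put $w=\chi_W-\frac12$ and $m_k=\sup_iI_{k,i}(W)$. We claim that

$$\langle\chi_V,w\rangle\leqslant\tfrac14(m_1+\dots+m_n)\qquad\text{for all }V\in\mathscr D_n(A). \tag{9}$$

For $n=0$ this holds because $\int w\,d\mu=0$. Let $V=\Omega*_\alpha\Lambda$ as above and put $h=\frac12(\chi_\Omega-\chi_\Lambda)$. Then $|h|\leqslant\frac12$ and $h\circ\tau_\alpha=h$, so

$$\int r_\alpha hw\,d\mu=\tfrac12\int r_\alpha h\,(w-w\circ\tau_\alpha)\,d\mu\leqslant\tfrac14I_\alpha(W)\leqslant\tfrac14m_n .$$

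Together with (8) and the induction hypothesis, this proves (9). Letting $V\to W$, we obtain $\frac14=\langle\chi_W,w\rangle\leqslant\frac14\sum_km_k$. Q.E.D.

*Proof of Theorem* 10. (i) $\Rightarrow$ (ii). Regard $\bar\Gamma$ as a subset of $\ell_2$. The map $\varphi(t)=\overline{\Phi(t)}$ is lower semicontinuous and has nonempty compact convex values. By Lemma 3 and the Gutev–Valov theorem, it has a continuous selection $s$ which misses every $Z_{1/n}$. By (2), $s(t)\in\overline{\Phi(t)}\cap\Gamma=\Phi(t)$. Since the two topologies agree on $\Gamma$, the map $s$ is $d$-continuous.

(ii) $\Rightarrow$ (i). Let $\mathscr U_1,\mathscr U_2,\dots$ be open covers of $T$. Split $\mathbb N$ into blocks $J_1,J_2,\dots$ with $|J_n|=2^{n+1}$. Since $T$ is Lindelöf, for each $n$ there is a countable open cover $\{U_{n,i}\}_{i\in\mathbb N}$ which refines every $\mathscr U_j$ with $j\in J_n$. The set $A(t)=\{\alpha\mid t\in U_\alpha\}$ meets every row, so we may define

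$$\Phi(t)=\mathscr S(A(t)).$$

A member of $\mathscr D_n(A(t))$ is built by finitely many operations $*_\alpha$. It belongs to $\mathscr D_n(A(t'))$ for all $t'$ in the intersection of the corresponding sets $U_\alpha$. Hence $\Phi$ is lower semicontinuous. By Lemma 11 and (ii), it has a continuous selection $s$. Put

$$p_{n,i}(t)=\max\{I_{n,i}(s(t))-2^{-n-1},\,0\}.$$

The three parts of Lemma 11 give, in order:

(a′) $p_{n,i}(t)>0$ implies $t\in U_{n,i}$;

(b′) for fixed $n$ and $t$, fewer than $2^{n+1}$ of the numbers $p_{n,i}(t)$ are positive;

(c′) for each $t$ some $p_{n,i}(t)$ is positive, because $\sum_n2^{-n-1}<1$.

For a nonempty finite set $E\subset\mathbb N$ let

$$O_{n,E}=\Big\{t\ \Big|\ \min_{i\in E}p_{n,i}(t)>\sup_{i\notin E}p_{n,i}(t)\Big\}.$$

The supremum is continuous in $t$, since all the influences are $2$-Lipschitz. So $O_{n,E}$ is open. By (a′) it lies in $U_{n,i}$ for each $i\in E$.

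If $E\neq E'$ have the same size, then $O_{n,E}$ and $O_{n,E'}$ are disjoint. Indeed, for $i\in E\setminus E'$ and $i'\in E'\setminus E$, we have $p_{n,i}>p_{n,i'}$ on the first set and the reverse inequality on the second.

When $j$ is the $k$th element of $J_n$, put $\mathscr V_j=\{O_{n,E}\mid |E|=k\}$. This is a disjoint open family, and each of its members lies in a member of $\mathscr U_j$. Given $t$, choose $n$ by (c′) so that $E=\{i\mid p_{n,i}(t)>0\}$ is nonempty. Then $|E|<|J_n|$ by (b′), and $t\in O_{n,E}$. Thus $\bigcup_j\mathscr V_j$ covers $T$.

(ii) $\Rightarrow$ (iii). By Lemma 2, $\Phi(t)=\{\Omega\mid G(t,\Omega)\leqslant0\}$ is nonempty, closed, and convex. By the same lemma, an open set which meets $\Phi(t)$ contains some $\Omega$ with $G(t,\Omega)<0$. This inequality persists near $t$. So $\Phi$ is lower semicontinuous, and (ii) applies.

(iii) $\Rightarrow$ (ii). Let $\Psi$ be any map as in (ii), and let $\varepsilon>0$. The function $G(t,\Omega)=d(\Omega,\Psi(t))-\varepsilon/2$ is upper semicontinuous in $t$. It is $1$-Lipschitz in $\Omega$, and convex by Proposition 1. Hence (iii) gives a continuous $s$ with $d(s(t),\Psi(t))<\varepsilon$ for all $t$.

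We now use Michael's iteration [18]. Start with $\Psi_1=\Phi$. Given $\Psi_n$, choose a continuous $s_n$ with $d(s_n(t),\Psi_n(t))<2^{-n}$, and put

$$\Psi_{n+1}(t)=\{\Omega\in\Psi_n(t)\mid d(\Omega,s_n(t))\leqslant2^{-n}\}.$$

By (1), the function equal to $d(\cdot,s_n(t))$ on $\Psi_n(t)$ and to $\infty$ elsewhere is convex and lower semicontinuous. Lemma 2 shows that $\Psi_{n+1}(t)$ is nonempty, closed, and convex, and that its members with $d(\Omega,s_n(t))<2^{-n}$ are dense in it. This density, the lower semicontinuity of $\Psi_n$, and the continuity of $s_n$ imply that $\Psi_{n+1}$ is lower semicontinuous. So the construction continues.

We have $d(s_{n+1}(t),s_n(t))<2^{-n-1}+2^{-n}$ and $d(s_n(t),\Phi(t))<2^{-n}$. Therefore $s_n$ converges uniformly to a continuous selection of $\Phi$. Q.E.D.

*Remark.* For the Hilbert cube, the failure of (iii) can be seen directly by a fixed point argument, of the kind used by Dixmier and Douady [8] for fields of Hilbert spaces. Take $T=\bar\Gamma$ and $G(f,\Omega)=\frac14-\delta(f,\chi_\Omega)$. Slater's condition holds because $\delta(f,\chi_\Omega)+\delta(f,\chi_{X\setminus\Omega})=1$. Every continuous $s:\bar\Gamma\to\Gamma$ has a fixed point $f$ by Schauder's theorem, and there $G(f,s(f))=\frac14$.
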